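# Newsvendor games: how many demand factors does a stable pool need?

Claude

*Autonomous unpublished manuscript*

**Abstract** A group of $n$ outlets with normally distributed demands and identical holding and penalty costs pools its inventory. Burer and Dror showed that the pooled cost is always minimized by a correlation matrix of rank at most two. Such a matrix may leave some outlets with nothing to lose by departing. We ask how large the least-core value, or margin, can be at minimum cost, and what rank this requires. A closed-form cost-minimizing matrix attains the largest margin that any correlations allow, the smallest standard deviation $\sigma_n$. The least rank that always suffices for this is $(2+o(1))\ln n/\ln\ln n$. For rank at most $d\ge2$ and large $n$, identical outlets can attain a margin of order $\sigma_n\min\{1,\sqrt d\,n^{-1/d}\}$, which is optimal up to an absolute constant by the recent Euclidean Steinitz theorem. For unequal outlets and fixed $d\geq 2$, the worst case is $\sigma_n n^{-1/(d-1)}$ up to logarithmic factors.

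**Keywords** Inventory centralization · Least core · Correlation matrices · Zero-sum vectors · Steinitz lemma

**Mathematics Subject Classification** 90B05 · 91A12 · 90C22 · 52A40

## 1 Introduction

Outlets that hold inventory jointly pay less than they would separately, and less again if their demands can be made to offset one another. The arrangement is secure when every subgroup would lose something by leaving. These two aims can conflict. Demands that cancel across the whole pool may also cancel within a small part of it, and that part then has no use for the rest.

Suppose, for example, that a supplier staggers promotions so that half of its identical outlets are busy exactly when the other half are quiet. Total demand is constant. However, any two outlets from opposite halves achieve the same result on their own. A more intricate schedule might bind the outlets more firmly, but it would need more independent sources of variation. We ask how many.

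For normal demands, Eppen (1979) showed that the expected cost of a pool is proportional to the standard deviation of its demand, and Hartman et al. (2000) proved that the resulting game has a nonempty core. Hartman and Dror (2003) proposed minimizing the cost over all correlation matrices. Burer and Dror (2012), extending Shapiro (1982), gave an optimal matrix of rank at most two. When one outlet dominates the others, they also computed the nucleolus and found that the least-core value is $\sigma_n$. Otherwise the minimum cost is zero, and the optimal matrix need not be unique. Koike et al. (2024) study such constant-sum demand vectors under the name of joint mixes. They minimize the *largest* variance of a subgroup, whereas stability calls for maximizing the *smallest*.

Geometrically, we seek $n$ vectors in $\mathbb R^d$ with prescribed lengths and sum zero, all of whose nontrivial subset sums are long. Ambrus et al. (2016, Remark 3) observe that the Steinitz lemma and a volume estimate always give a subset sum of length at most $4dn^{-1/d}$ when the lengths are at most one.

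The closest constructions we know use integer vectors. Plagne and Tringali (2015) and Girard and Plagne (2025) construct long minimal zero-sum sequences in boxes and balls, and these exhibit the exponent $1/d$ in fixed dimension. Buchin et al. (2012), building on Alon and Vũ (1997), and Kuhlmann et al. (2026) treat cubes in growing dimension. In these constructions the Euclidean lengths are not prescribed. Moreover, once the vectors are scaled into the Euclidean unit ball, integrality guarantees a separation of order at most $n^{-1/d}$. The additional factor $\sqrt d$ obtained below is what determines the rank needed for full stability.

Our first goal is to show that cost and stability do not conflict when the rank is unrestricted (Theorem 3.1). Our second and main goal is to determine what is lost when the rank is at most $d$ (Theorems 4.1 and 4.2). For large $n$, the margin for identical outlets is determined up to absolute constants, simultaneously in $n$ and $d$. For fixed $d$, unequal outlets cost exactly one dimension in the exponent in the worst case. Full stability needs rank $(2+o(1))\ln n/\ln\ln n$ (Corollary 4.1).

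## 2 Elements of the model

Let $U=\{1,\dots,n\}$, $n\ge2$, be the set of outlets. Their demands are jointly normal, with fixed standard deviations $\sigma_1\ge\dots\ge\sigma_n>0$ and correlation matrix $R=(\rho_{ij})$. All coalitions face the same linear holding and penalty costs. After scaling, the expected cost of $S\subseteq U$ is
$$c_R(S)=\Big(\sum_{i,j\in S}\sigma_i\sigma_j\rho_{ij}\Big)^{1/2}.$$

A matrix $R$ has rank at most $d$ exactly when there are $x_1,\dots,x_n\in\mathbb R^d$ with $x_i^Tx_j=\sigma_i\sigma_j\rho_{ij}$. Then $\|x_i\|=\sigma_i$ and $c_R(S)=\|x(S)\|$, where $x(S)=\sum_{i\in S}x_i$. The rank is thus the number of independent factors that drive demand. We write $\mathbf 1$ for the all-ones vector, and we call $S$ *proper* if $\emptyset\ne S\ne U$.

### 2.1 Minimizing the pooled cost

Call $R$ *cost-optimal* if it minimizes $c_R(U)$. Put $T=\sigma_2+\dots+\sigma_n$ and $v=(1,-1,\dots,-1)^T$. Theorems 3.1 and 3.2 of Burer and Dror (2012) give the following.

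- If $\sigma_1\ge T$, the minimum cost is $\sigma_1-T$, attained by $R=vv^T$.
- If $\sigma_1<T$, the minimum cost is zero, attained by a matrix of rank at most two.

### 2.2 Measuring stability

The *margin* of $R$ is the least-core value (Maschler et al. 1979), which is the value of the first linear program in the calculation of the nucleolus:
$$\varepsilon(R)=\max\{\varepsilon:\ a\in\mathbb R^n,\ a(U)=c_R(U),\ c_R(S)-a(S)\ge\varepsilon\ \text{ for all proper }S\}.$$
Under the best allocation, every departing group loses at least $\varepsilon(R)$. All allocations constructed below are nonnegative, so our results also hold if $a\ge0$ is required.

**Lemma 2.1** *Let $x_1,\dots,x_n$ represent $R$, and put $w_i=x_i-x(U)/n$. Then:*

(a) $\varepsilon(R)\le\sigma_n$.

(b) *$\varepsilon(R)\le\|w(S)\|$ for every proper $S$.*

(c) *If $c_R(U)=0$, then $\varepsilon(R)=\min\{c_R(S):\emptyset\ne S\subseteq\{2,\dots,n\}\}$.*

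*Proof* Adding the constraints for $S$ and $U\setminus S$ gives
$$2\varepsilon(R)\le\|x(S)\|+\|x(U\setminus S)\|-\|x(U)\|.$$
For (a), take $S=\{n\}$ and use the triangle inequality. For (b), put $t=|S|/n$ and substitute $x(S)=tx(U)+w(S)$ and $x(U\setminus S)=(1-t)x(U)-w(S)$. In (c), $c_R(S)=c_R(U\setminus S)$, so the displayed inequality gives the upper bound and $a=0$ attains it. □

### 2.3 Comments on assumptions and tools

As in Burer and Dror (2012), correlations can be chosen freely, and a departing coalition keeps the correlations it had in the pool.

Let $\Gamma(n,d)$ be the least number such that any $n$ vectors in the Euclidean unit ball of $\mathbb R^d$ with sum zero can be ordered with all partial sums of norm at most $\Gamma(n,d)$. The following bounds are known, with absolute implied constants:

- $\Gamma(n,d)\le d$ (Grinberg and Sevastyanov 1980);
- $\Gamma(n,d)=O(\sqrt d+\sqrt{\ln n})$ (Banaszczyk 2012);
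- $\Gamma(n,d)=O(\sqrt d)$ (OpenAI 2026, a preprint).

The third is used only for the last assertion of Theorem 4.2(a).

## 3 Maximizing the margin

Suppose $\sigma_1<T$, so that $n\ge3$. For $2\le k\le n$, let $E_k$ be the $n\times n$ matrix whose leading $k\times k$ block has diagonal entries $1$ and off-diagonal entries $-1/(k-1)$, and whose other entries are zero. With $\sigma_{n+1}=0$ and $u=(-T,\sigma_2,\dots,\sigma_n)^T$, define
$$\Sigma=\lambda uu^T+(1-\lambda)\sum_{k=2}^n(\sigma_k^2-\sigma_{k+1}^2)E_k,\qquad\lambda=\frac{\sigma_1^2-\sigma_2^2}{T^2-\sigma_2^2}\in[0,1).\tag{1}$$
The idea of superposing exchangeable blocks is borrowed from the Gaussian joint mixes of Koike et al. (2024).

**Theorem 3.1** *For every $\sigma$, some cost-optimal $R$ has $\varepsilon(R)=\sigma_n$. If $\sigma_1\ge T$, one may take $R=vv^T$. If $\sigma_1<T$, one may take the correlation matrix of the covariance matrix (1).*

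*Proof* The first case is essentially Lemma 6.2 of Burer and Dror (2012). Charge the whole cost to outlet 1. The excess of $S$ is then $\sigma(S)$ if $1\notin S$ and $\sigma(U\setminus S)$ otherwise, and so is at least $\sigma_n$.

In the second case, $\Sigma$ is positive semidefinite and $\Sigma\mathbf 1=0$. Also $\Sigma_{ii}=\sigma_i^2$ for $i\ge2$, and $\Sigma_{11}=\lambda T^2+(1-\lambda)\sigma_2^2=\sigma_1^2$. Hence $R$ is cost-optimal.

Let $S\subseteq\{2,\dots,n\}$ have least element $i$. For $k\ge i$, the number $s=|S\cap\{1,\dots,k\}|$ lies between $1$ and $k-1$. The entries of $E_k$ indexed by $S\times S$ therefore sum to $s(k-s)/(k-1)\ge1$. Consequently
$$c_R(S)^2\ge\lambda\sigma_i^2+(1-\lambda)\sigma_i^2\ge\sigma_n^2,$$
and Lemma 2.1 completes the proof. □

### 3.1 Examples

Let $\sigma=(2,1,1,1,1,1,1)$. The construction of Burer and Dror sets $\{1,2,3\}$ against $\{4,5,6,7\}$. Outlets 2 and 4 then cancel, and the margin is zero. Formula (1) instead gives $\rho_{1j}=-1/3$ and $\rho_{ij}=-1/15$ for distinct $i,j\ge2$. The cost is still zero, and the margin is 1.

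For $\sigma=\mathbf 1$ and $n\ge4$, the partition in the proof of their Proposition 3.2 has margin zero for even $n$. For odd $n$ its margin is at most $2/(n-1)$, the cost of a pair drawn from the two large groups. Formula (1) gives margin 1, but it has rank $n-1$.

## 4 Stability under a rank restriction

For $d\ge2$, let $\varepsilon_d(\sigma)$ be the largest margin of a cost-optimal matrix of rank at most $d$.

**Theorem 4.1** *There are absolute constants $\kappa>0$ and $n_0$ such that, for all $n\ge n_0$ and $d\ge2$:*

(a) *$\varepsilon_d(\sigma)\ge\sigma_n\min\{1,\ \kappa\sqrt d\,n^{-1/(d-1)}\}$ for every $\sigma$.*

(b) $\varepsilon_d(\mathbf 1)\ge\min\{1,\ \kappa\sqrt d\,n^{-1/d}\}$.

Some restriction on $n$ is necessary. Four planar unit vectors with sum zero form two opposite pairs, so $\varepsilon_2(1,1,1,1)=0$.

The next theorem shows that (b) is sharp and that the exponent in (a) is sharp, even if cost-optimality is abandoned.

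**Theorem 4.2** *There are absolute constants $C$ and $n_0$ such that the following holds for $n\ge n_0$, $d\ge2$ and every correlation matrix $R$ of rank at most $d$.*

(a) *If $\sigma=\mathbf 1$, then $\varepsilon(R)\le(4\Gamma(n,d)+1)\,n^{-1/d}$. In particular, $\varepsilon(R)\le C\sqrt d\,n^{-1/d}$.*

(b) *If $\sigma_i=2-i/n$ for all $i$, so that $\sigma_n=1$, then $\varepsilon(R)\le Cd\,(\ln n)^3\,n^{-1/(d-1)}$.*

**Corollary 4.1** *Let $d^*(n)$ be the least $d$ such that every $\sigma$ admits a cost-optimal matrix of rank at most $d$ and margin $\sigma_n$. Then*
$$d^*(n)=(2+o(1))\frac{\ln n}{\ln\ln n}.$$
*The same asymptotic holds if only $\sigma=\mathbf 1$ is considered.*

*Proof* Fix $\eta>0$ and let $d=\lceil(2+\eta)\ln n/\ln\ln n\rceil$. Then $(\kappa\sqrt d)^{d-1}\ge n$ for large $n$, and Theorem 4.1(a) gives margin $\sigma_n$.

Conversely, suppose $\sigma=\mathbf 1$ has margin 1 at rank at most $d$, where $2\le d\le\ln n$. Theorem 4.2(a) and Banaszczyk's bound give $n^{1/d}=O(\sqrt{\ln n})$. Hence $d\ge\ln n/(\frac12\ln\ln n+O(1))$. □

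### 4.1 Bounding the margin from above

Part (a) of Theorem 4.2 is the argument of Ambrus et al. (2016) applied to centered vectors. Part (b) replaces each point in that argument by a large set of subset sums, grown by a translation argument in the style of Erdős and Heilbronn (1964).

*Proof of Theorem 4.2* Write $\varepsilon=\varepsilon(R)\le1$ and assume $\varepsilon>0$. Take $w_i\in\mathbb R^d$ as in Lemma 2.1. Then $w(U)=0$, and $\|w(S)\|\ge\varepsilon$ for all proper $S$. Let $\mathcal B$ be the open ball of radius $\varepsilon/2$ about the origin.

(a) Here $\|w_i\|\le2$. Order the $w_i$ so that all $n$ partial sums have norm at most $2\Gamma(n,d)$. Any two of them differ by some $w(S)$ with $S$ proper, so the translates of $\mathcal B$ centered at them are disjoint. Comparing volumes gives $n(\varepsilon/2)^d\le(2\Gamma(n,d)+\frac12)^d$.

(b) Now $\|w_i\|\le4$ and $\|w_i-w_j\|\ge|\sigma_i-\sigma_j|=|i-j|/n$. We may assume $\varepsilon\ge1/n$. For $B\subseteq U$, define
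$$A(B)=\bigcup_{S\subseteq B}(w(S)+\mathcal B),\qquad V(B)=\frac{\operatorname{vol}A(B)}{\operatorname{vol}\mathcal B}.$$

We claim that if $V(B)<1/(12\varepsilon)$, then every set $W$ of at least $n/2$ outlets contains some $i$ with $V(B\cup\{i\})\ge\frac32V(B)$.

To see this, take every $\lceil2\varepsilon n\rceil$th element of $W$. This gives a set $Y$ with $|Y|\ge1/(6\varepsilon)$ whose vectors $w_i$ are at least $2\varepsilon$ apart. Write $A=A(B)$ and fix $z\in\mathbb R^d$. Each point $z-w_i$, $i\in Y$, that belongs to $A$ lies in a translate of $\mathcal B$ contained in $A$. These translates are disjoint, so there are at most $V(B)$ such points. Integrating over $z\in A$ gives
$$\sum_{i\in Y}\operatorname{vol}(A\cap(A+w_i))\le V(B)\operatorname{vol}A.$$
Some term is therefore at most $\frac12\operatorname{vol}A$. Since $A(B\cup\{i\})=A\cup(A+w_i)$, the claim follows.

Let $L=\lceil\log_{3/2}n\rceil+1$ and $J=\lfloor n/(2L)\rfloor\ge n/(4L)$. Starting each time from $V(\emptyset)=1$ and using the claim on the unused outlets, we obtain disjoint sets $B_1,\dots,B_J$ with $|B_j|\le L-1$ and $V(B_j)\ge1/(12\varepsilon)$. Give each $B_j$ one further *spare* outlet, forming a block.

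The blocks and the remaining singletons partition $U$ into pieces whose $w$-sums have norm at most $4L$. Order the pieces so that all partial sums have norm at most $4Ld$. Number the blocks in this order, and let $P_j$ be the union of the pieces preceding block $j$.

Let $j<j'$, $S\subseteq B_j$ and $S'\subseteq B_{j'}$. Then $P_j\cup S\subseteq P_{j'}\cup S'$. The difference of these two sets contains the spare of block $j$ but not that of block $j'$, so it is proper. It follows that the sets $w(P_j)+A(B_j)$ are pairwise disjoint. They lie in the ball of radius $6Ld$, and hence
$$\frac{J}{12\varepsilon}\le\Big(\frac{12Ld}{\varepsilon}\Big)^d,\qquad\text{so that}\qquad\varepsilon^{d-1}\le\frac{48L(12Ld)^d}{n}.$$
Taking roots and using $d^{1/(d-1)}\le2$ proves (b). □

### 4.2 Choosing group sizes

Our constructions divide outlets into groups whose sizes avoid approximate proportionality relations. Call a positive integer vector $m=(m_0,\dots,m_r)$ with sum $N$ an *even split* of $N$ if $|m_j-\bar m|\le\bar m/10$ for all $j$, where $\bar m=N/(r+1)$.

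Let $\pi_j$ be the orthogonal projection of the $j$th coordinate vector onto $m^\perp$, which we identify with $\mathbb R^r$. Since $\|\pi_j\|^2=1-m_j^2/\|m\|^2$, we have
$$\sum_jm_j\pi_j=0,\qquad1-\frac{1.21}{r+1}\le\|\pi_j\|^2\le1.\tag{2}$$

**Proposition 4.1** *There are absolute constants $K\ge1$ and $N_0$ with the following property. Let $r\ge1$, $N\ge\max\{N_0,r^2\}$ and $N^{1/3}\le H\le N/2$, with $H\le N/4$ if $r=1$. Suppose that*
$$0<\delta\le6/5,\qquad H\,(K\delta/\sqrt r)^r\le1.$$
*Then $N$ has an even split into $r+1$ parts such that $\|\sum_jk_j\pi_j\|\ge\delta$ for all nonnegative integer vectors $k$ with $2\le\sum_jk_j\le H$.*

The proof is in the Appendix. The next lemma turns such vectors into a cost-optimal matrix with the prescribed variances. Its two extra coordinates also make large coalitions expensive, and this is what improves the exponent from $1/(d-2)$ to $1/(d-1)$.

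**Lemma 4.1** *Let $\sigma_n=1$, $\sigma_1<T$, $r\ge0$ and $0<p\le1/2$. For $i\ge2$, let $s_i\in\{-1,1\}$ and $y_i\in\mathbb R^r$ with $\|y_i\|^2\le3/4$, and put*
$$x_i=\Big(p,\ s_i\sqrt{\sigma_i^2-\|y_i\|^2-p^2},\ y_i\Big).\tag{3}$$
*If $\|x_2+\dots+x_n\|\le\sigma_1$, then there is a cost-optimal $R$ of rank at most $r+2$ such that*
$$c_R(S)^2\ge\min\{1,\ p^2|S|^2+\|y(S)\|^2\}\qquad(\emptyset\ne S\subseteq\{2,\dots,n\}).\tag{4}$$

*Proof* We move the vectors continuously while preserving their lengths. First rotate each $x_i$ within the first two coordinates, increasing its first coordinate until the second is zero. Throughout this stage, $\|x(S)\|^2\ge p^2|S|^2+\|y(S)\|^2$.

Next put $x_i=(\sqrt{\sigma_i^2-\theta^2\|y_i\|^2},\,0,\,\theta y_i)$ and decrease $\theta$ from 1 to 0. In this stage all first coordinates are at least $1/2$, so $\|x(S)\|\ge1$ for $|S|\ge2$. Singletons always have norm at least 1.

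The norm of $x_2+\dots+x_n$ starts at most $\sigma_1$ and ends at $T>\sigma_1$. Stop when it equals $\sigma_1$, and set $x_1=-(x_2+\dots+x_n)$. □

In the next two subsections we prove Theorem 4.1(a). By scaling and Theorem 3.1, we assume $\sigma_n=1$ and $\sigma_1<T$. Throughout, $n$ exceeds a sufficiently large absolute constant.

### 4.3 The case $d\ge3$

Take $\kappa=1/(100K)$ and $\beta=\min\{1,\kappa\sqrt d\,n^{-1/(d-1)}\}$. We may assume $d\le\sqrt n$, because $\beta=1$ already for $d=\lfloor\sqrt n\rfloor$. Set
$$r=d-2,\qquad N=n-1,\qquad H=\min\{2\beta,\tfrac12\}N,\qquad\delta=\tfrac65\beta.$$
Then $N\ge r^2$. Also $H\ge N^{1/3}$, since $\beta\ge\kappa n^{-1/2}$, and $H\le N/4$ when $r=1$. Finally, $n\beta^{r+1}\le(\kappa\sqrt d)^{r+1}$ and $d\le3r$ give
$$H(K\delta/\sqrt r)^r\le2\kappa\sqrt{3r}\,\big(\tfrac65\sqrt3\,K\kappa\big)^r\le1.$$
So Proposition 4.1 applies.

Divide the outlets $2,\dots,n$ into groups of sizes $m_0,\dots,m_r$, and put $y_i=\frac{\sqrt3}2\pi_j$ for $i$ in group $j$. The $y_i$ sum to zero, and
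$$\|y(S)\|\ge\beta\qquad\text{whenever }2\le|S|\le H.\tag{5}$$

Let $\gamma=\min_i\|y_i\|$ and $p=\gamma/N$. By (2), $\gamma>1/2$. The square roots in (3) are at most $\sqrt{\sigma_1^2-\gamma^2}$. Sort them and give them alternating signs, so that their signed sum obeys the same bound in absolute value. Then
$$\|x_2+\dots+x_n\|^2\le N^2p^2+\sigma_1^2-\gamma^2=\sigma_1^2,$$
and Lemma 4.1 provides a cost-optimal $R$ of rank at most $d$.

It remains to check that $c_R(S)\ge\beta$ for $S\subseteq\{2,\dots,n\}$ of size $h\ge1$. If $h=1$ or $h=N$, the cost is one of the $\sigma_i$. If $2\le h\le H$, use (4) and (5). For $H<h<N$ there are two cases.

- If $\beta<1/4$, then $H=2\beta N$, and $ph\ge2\gamma\beta\ge\beta$.
- If $\beta\ge1/4$, then $H=N/2$. For $h\le N-2$, apply (5) to the complement of $S$ in $\{2,\dots,n\}$. For $h=N-1$, note that $d\ge625$, so (2) gives $\gamma^2\ge0.7$. Hence $p^2h^2+\|y(S)\|^2\ge\gamma^2((1-1/N)^2+1)\ge1$.

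Lemma 2.1(c) now gives $\varepsilon(R)\ge\beta$. □

### 4.4 The case $d=2$

We need a margin of order $1/n$. The triangle with sides $1,1,\sqrt3$ is nondegenerate. By continuity, there is an absolute $\alpha\in(0,1/16]$ with the following property. If $\ell_1,\ell_2$ are within $\alpha$ of 1, and $Z\in\mathbb R^2$ is within $2\alpha$ of $(\sqrt3,0)$, then there are $x_1,x_2$ of lengths $\ell_1,\ell_2$ with $x_1+x_2=-Z$ and with $x_2$ within $1/8$ of $(-\sqrt3/2,1/2)$.

Suppose first that some signs satisfy
$$\Big|\sum_{i\ge2}s_i\sigma_i\Big|\le\sigma_1-\alpha.\tag{6}$$
Take $r=0$ and $p=\alpha/(2n)$. Each vector (3) is within $2p$ of $(0,s_i\sigma_i)$, so Lemma 4.1 applies and gives margin at least $p$.

Now suppose that no signs satisfy (6). For odd $n$, the alternating sum $\sigma_2-\sigma_3+\dots-\sigma_n$ lies in $[0,\sigma_1-1]$. Hence $n$ is even. The alternating sum is then nonnegative, so it exceeds $\sigma_1-\alpha$, and it has $n/2$ plus signs.

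Exchanging a plus sign with a minus sign changes a signed sum by at most $2(\sigma_1-1)\le2(\sigma_1-\alpha)$. Such a step cannot cross the closed interval excluded by the failure of (6). Therefore every signing with $n/2$ plus signs has sum greater than $\sigma_1-\alpha$. Placing the plus signs on the indices $i>n/2$ yields
$$\sum_{i=1}^n|\sigma_i-\sigma_{n/2}|=\sum_{i\le n/2}\sigma_i-\sum_{i>n/2}\sigma_i<\alpha.$$
Divide $\sigma$ by $\sigma_{n/2}\ge1$, so that $\sum_i|\sigma_i-1|<\alpha$. A lower bound on the margin in the new scale is also valid in the old one.

Put $p=\sqrt3/(n-2)$ and $x_i=(p,(-1)^i\sqrt{\sigma_i^2-p^2})$ for $i\ge3$. The second coordinates differ from $(-1)^i$ by a total of at most $\alpha+2(n-2)p^2\le2\alpha$. Thus $Z=x_3+\dots+x_n$ is within $2\alpha$ of $(\sqrt3,0)$. Choose $x_1,x_2$ of lengths $\sigma_1,\sigma_2$ as above, so that $x(U)=0$.

Let $\emptyset\ne S\subseteq\{2,\dots,n\}$. If $2\notin S$, the first coordinate of $x(S)$ is at least $p$. If $2\in S$, its second coordinate is within $1/8+2\alpha\le1/4$ of $\mathbb Z+\frac12$. The margin is therefore at least $\min\{p,1/4\}$. After decreasing $\kappa$ if necessary, this completes the proof of Theorem 4.1(a). □

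### 4.5 Identical outlets

*Proof of Theorem 4.1(b)* If $\ln n\le d(d-1)$, then $n^{1/(d-1)}\le e\,n^{1/d}$, and (b) follows from (a) with $\kappa/e$ in place of $\kappa$.

Otherwise $n\ge d^2$ and $\delta=\sqrt d/(Kn^{1/d})\le1$. Apply Proposition 4.1 with this $\delta$ and with $r=d$, $N=n$, $H=n/2$. Put $\tau_j=\sqrt{1-\|\pi_j\|^2/4}$. The $d+1\ge3$ numbers $m_j\tau_j$ lie in $[0.77\bar m,1.1\bar m]$, so each is less than the sum of the others. By Sect. 2.1, there are planar unit vectors $\omega_j$ with $\sum_jm_j\tau_j\omega_j=0$.

Assign the unit vector $u_j=(\pi_j/2,\tau_j\omega_j)$ to $m_j$ outlets. Then $\sum_jm_ju_j=0$. The pooled cost is thus zero, and the $d+1$ vectors $u_j$ span at most $d$ dimensions. Singletons cost 1, and coalitions with $2\le|S|\le n/2$ cost at least $\delta/2$. Complementary coalitions have equal costs, so the margin is at least $\delta/2$. □

### 4.6 Some comments on managerial decisions

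For many identical outlets, the three-group format of Burer and Dror is already within a constant factor of the best rank-two design, provided the sizes are chosen well. The Appendix takes sizes $m_0$, $m_0+1$ and about $m_0+\sqrt{n/2}$. This gives a margin of order $n^{-1/2}$ at no extra cost, compared with at most $2/(n-1)$ in Sect. 3.1.

Variety in the outlets can remove this gain. When the standard deviations are spread evenly between 1 and 2, no two-factor design has a margin above $1/n$ by more than a power of $\ln n$. A third factor restores a margin of order at least $n^{-1/2}$, whatever the standard deviations.

## 5 Summary

In the normal newsvendor game, minimum cost and maximum margin can always be achieved together. Minimum cost needs only two demand factors, whereas the full margin needs $(2+o(1))\ln n/\ln\ln n$ in the worst case. With a fixed number $d\ge2$ of factors, the margin relative to $\sigma_n$ decays like $n^{-1/d}$ for identical outlets and like $n^{-1/(d-1)+o(1)}$ in the worst case.

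We do not know whether the logarithmic factor in Theorem 4.2(b) can be removed. Our group sizes are explicit for bounded $d$ but random for large $d$, and an explicit choice attaining the rank in Corollary 4.1 would be of interest.

## Appendix: Proof of Proposition 4.1

Write $\langle\theta\rangle$ for the distance from $\theta$ to the nearest integer. Given $k$, put $h=\sum_jk_j$ and $z=k-hm/N$. Then $\sum_jk_j\pi_j$ is the projection of $z$ onto $m^\perp$. Since $z\perp\mathbf 1$,
$$|z^Tm|=|z^T(m-\bar m\mathbf 1)|\le\|z\|\,\|m\|/10.$$
The projection therefore has squared norm at least $0.99\|z\|^2$. After replacing $\delta$ by $1.01\delta$ and adjusting $K$, it suffices to prove $\|z\|\ge\delta$ under the hypotheses of the proposition, now allowing $\delta\le5/4$.

We first treat $r>r_0$, where $r_0$ is a large absolute constant, and then $r\le r_0$.

### A.1 The case $r>r_0$

This is an averaging argument of Minkowski–Hlawka type. Projections of the cubic lattice along long integer vectors are known to approximate any lattice up to similarity (Sloane et al. 2011). Here, however, the coordinate sum of the vector is prescribed and may be small.

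For any even split and $2\le h\le(r+1)/2$,
$$\|z\|^2=\|k\|^2-\frac{2h\,k^Tm}{N}+\frac{h^2\|m\|^2}{N^2}\ge h-\frac{1.2h^2}{r+1}\ge\frac{25}{16}.$$
The last step follows from concavity in $h$ by checking the endpoints. It remains to treat $(r+1)/2<h\le H$.

Let $M=\lfloor\bar m/10\rfloor$. Since $N\ge r^2$, the number $M$ is large and $N\le11(r+1)M$. Fix integers $\mu_j$ with sum $N$ and $|\mu_j-\bar m|<1$. Let $\xi_1,\dots,\xi_r$ be independent and uniform on $\{0,\dots,M-1\}$, put $\xi_0=\xi_{r+1}=0$, and define
$$m_j=\mu_j+\xi_j-\xi_{j+1}.$$
This is always an even split. For $j<r$, conditionally on $\xi_0,\dots,\xi_j$, the variable $m_j$ is uniform on $M$ consecutive integers.

Put $t=h/N$, and call $h$ *bad* if $\sum_{j<r}\langle tm_j\rangle^2<\delta^2$. If $h$ is not bad, then $\|z\|\ge\delta$ for every $k$ with sum $h$. Markov's inequality and successive conditioning give, for $\lambda>0$,
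$$\Pr(h\text{ is bad})\le e^{\lambda\delta^2}f_\lambda(t)^r,\qquad f_\lambda(t)=\sup_I\frac1M\sum_{u\in I}e^{-\lambda\langle tu\rangle^2},\tag{7}$$
where $I$ ranges over sets of $M$ consecutive integers.

By Dirichlet's theorem, choose for each $h$ a reduced fraction $\nu/q$ with $1\le q\le M$ and $|t-\nu/q|\le1/(qM)$. As $0\le\nu\le q$, the number of $h$ assigned a given $q$ is at most
$$(q+1)\Big(\frac{2N}{qM}+1\Big)\le46(r+1)q.\tag{8}$$

*Denominators $q\ge100$.* As $u$ runs over $q$ consecutive integers, the points $tu$ modulo 1 are within $1/q$ of $q$ equally spaced points, one for each. At most $2xq+3$ of them therefore satisfy $\langle tu\rangle\le x$. Covering $I$ by at most $2M/q$ such runs shows that the proportion of $u\in I$ with $\langle tu\rangle\le x$ is at most $4x+6/q$.

With $\eta=\delta/\sqrt r$ and $\lambda=\eta^{-2}$, it follows that
$$f_\lambda(t)\le\int_0^\infty2se^{-s^2}\Big(4\eta s+\frac6q\Big)ds\le4\eta+\frac6q.$$
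By (7), $h$ is bad with probability at most $(4e\eta+6e/q)^r\le(22\eta)^r+(33/q)^r$. By (8), the total over these $h$ is at most
$$H(22\eta)^r+46(r+1)\sum_{q\ge100}q\,(33/q)^r.$$
The first term is at most $(22/K)^r\le1/2$ if $K\ge44$. The second tends to zero as $r\to\infty$.

*Denominators $q<100$.* By (8), there are $O(r)$ such $h$. Each has $1/(22M)\le t\le1/2$. Hence $\ell=\lceil1/(50t)\rceil$ satisfies $\ell\le M/2$ and $1/50\le\ell t\le1/2$. It follows that $\langle tu\rangle$ and $\langle t(u+\ell)\rangle$ cannot both be less than $1/100$.

The set $I$ splits into progressions of difference $\ell$, each with at least two terms. So at least a third of the $u\in I$ have $\langle tu\rangle\ge1/100$. For $\lambda=10^4$ this gives $f_\lambda(t)\le\frac23+\frac1{3e}<\frac45$. By (7), the total over these $h$ is $O(r(4/5)^r)$, with an absolute implied constant.

If $r_0$ is large enough, the probability that some $h$ is bad is less than one. This proves the first case.

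### A.2 The case $r\le r_0$

Put $b=\lceil H^{1/r}\rceil$ and $g=\lfloor N/(2H)\rfloor\ge N/(4H)$. The hypothesis gives $\delta\le2\sqrt r/(Kb)$. We may therefore choose $K$, depending only on $r_0$, so that $\delta(b+r)<1/8$. Define
$$m_j=m_0+gb^{j-1}\quad(1\le j<r),\qquad m_r=m_0+gb^{r-1}+\rho,$$
where the integers $m_0$ and $\rho\in\{0,\dots,r\}$ are determined by $\sum_jm_j=N$. Since $gb^{r-1}\le2^rNH^{-1/r}\le2^rN^{1-1/(3r)}$, this is an even split once $N_0$ is large enough.

Suppose that $\|z\|<\delta$ for some $k$ with $1\le h\le H$. Then the positive numbers $\theta_j=h(m_j-m_0)/N$, $1\le j\le r$, satisfy $\langle\theta_j\rangle<2\delta<1/4$. Consequently $\theta_j\le3/4$ implies $\theta_j<2\delta$.

If $r\ge2$, then $\theta_1=gh/N\le1/2$. If $r=1$, then $\theta_1\le(g+1)H/N\le3/4$. In both cases $\theta_1<2\delta$. Moreover, $\theta_j<2\delta$ implies $\theta_{j+1}\le(b+r)\theta_j<1/4$ for $j<r$. By induction, $\theta_r<2\delta$. Therefore
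$$h<\frac{2\delta N}{gb^{r-1}}\le\frac{8\delta H}{b^{r-1}}\le8\delta b<1,$$
a contradiction. □
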